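\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\aut}{aut}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\newcommand{\T}{{\sf T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}

\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
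\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\title{Tree Counts and the Exact Inference Threshold of\\ Large Random Kronecker Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random Kronecker graph describes a network on $N=m^K$ vertices by an $m\times m$ initiator. We determine when the initiator can be inferred without the vertex correspondence, in the parameterization $p+\X/\sqrt N$ of Liao, Xia, Niu and Xiao. For fixed $p$, we prove that the unlabeled graph is asymptotically equivalent, in the sense of Le Cam, to a finite-dimensional Gaussian vector with one coordinate for each oriented tree having at most $\log m/\log(1/p)$ edges. This follows from a moment-matching theorem for random graphs, which holds for arbitrary kernels with polynomially weak signal. For almost every $\X$, consistent estimation is possible if and only if $p\ge m^{-1/(2h_m+1)}$, where $h_m$ is the least $h$ such that there are at least $m$ rooted oriented trees with at most $h$ edges. The threshold is $2^{-1/3}$ for $m=2$. As $m\to\infty$ it tends to $0.4208\ldots$, the inverse square root of the growth constant of oriented trees. At and above the threshold, a linear-time ``count-and-solve'' algorithm attains the local minimax rate for every vertex permutation. Below the threshold, a whole line of initiators produces indistinguishable graphs.
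\end{abstract}

\section{Introduction}

A random graph model summarizes a large network by a few parameters, and it is useful to the extent that these can be read back from data. In the random Kronecker graph of Leskovec et al.~\cite{leskovec}, the matrix of edge probabilities is the $K$-th Kronecker power of a small initiator $\mathbf P_1$. The main obstacle to fitting it is that nobody tells us which observed vertex corresponds to which row of this matrix.

Liao, Xia, Niu and Xiao~\cite{liao} studied initiators of the form $\mathbf P_1=p\one_m\one_m^\T+\X/\sqrt N$. They showed that the adjacency matrix is close to a signal of rank $O(\log N)$, linear in $\X$, plus noise. They proposed to estimate $\X$ by spectral denoising followed by permuted linear regression. Their regression step is designed for permutations that move few vertices, and it has no consistency guarantee. Two questions remain: (i) when the correspondence is entirely unknown, what does the graph reveal about $\X$; and (ii) can this information be extracted at linear cost?

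The difficulty in (i) is that the laws to be compared are both mixtures over $N!$ permutations. Each of them is usually far from the Erd\H{o}s--R\'enyi law, so a second moment computation against that law cannot show that they are close to each other.

\subsection{Our Approach and Contribution}

We answer both questions. Precisely,
\begin{enumerate}
\item we bound, in Theorem~\ref{thm:kl}, the Kullback--Leibler divergence between \emph{any} two weak-signal latent-label graphs by the distance between their tree densities, with the sharp leading constant. In Theorem~\ref{thm:lecam} we deduce that the whole graph is equivalent to finitely many tree densities observed in Gaussian noise;
\item we find, in Corollary~\ref{cor:stair}, exactly which pairs of initiators can be distinguished. Theorems~\ref{thm:threshold} and~\ref{thm:rank} turn this into an explicit threshold for estimating $\X$, for every $m$;
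\item we give, in Algorithm~\ref{alg}, a \textbf{count-and-solve} estimator that runs in linear time and attains the optimal rate down to the threshold. It never attempts to match vertices.
\end{enumerate}
The proof of Theorem~\ref{thm:kl} reveals the vertices one at a time and compares the two posterior distributions by a cavity recursion. The recursion closes after finitely many steps, and it also handles the constraint that the labels form a bijection.

\subsection{Related Work}

\paragraph{Inference of Kronecker graphs.}
KronFit~\cite{leskovec} samples permutations to approximate the likelihood. Gleich and Owen~\cite{gleich} fit symmetric $2\times2$ initiators by counting edges, stars and triangles, so the idea of avoiding the permutation by counting subgraphs is already theirs. Alabi and Kalimeris~\cite{alabi} study identifiability from degree distributions. These works do not give an information-theoretic threshold for the model of~\cite{liao}.

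\paragraph{Subgraph counts and moment matching.}
Signed subgraph counts and their Gaussian limits are classical~\cite{janson}. Bickel, Chen and Levina~\cite{bickel} estimate block models from tree counts. For testing against Erd\H{o}s--R\'enyi graphs, see~\cite{mns,bangachev}. For testing one planted model against another, Skeja et al.~\cite{skeja} obtain sharp thresholds for low-degree polynomials; our lower bounds apply to all tests. Closest in spirit are~\cite{yu,liu}, which use tree statistics to study minimax estimation of the entropy of block proportions from noisy pairwise judgments. The Kronecker problem requires a comparison that is uniform in the number of blocks, which here is $N$, and that allows labels drawn without replacement. Theorem~\ref{thm:kl} is a graph counterpart of moment matching for Gaussian mixtures~\cite{wu,bandeira}. For identical kernels it is a counterpart of the comparison of permutation mixtures with product laws by Han and Niles-Weed~\cite{han}. Removing vertices to compute posterior averages is the cavity method~\cite{talagrand}.

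\paragraph{Tree homomorphisms.}
Homomorphism counts from all trees determine a graph up to fractional isomorphism~\cite{dvorak,dell}. The Gram matrices in our algorithm are truncations of the connection matrices studied by Lov\'asz~\cite{lovasz}. We determine exactly how large the trees must be for a generic matrix. Otter's tree constant~\cite{otter} also appears in the analysis of tree-counting tests for correlated graphs~\cite{mao}.

\subsection{Notations and Organization of the Paper}

\paragraph{Notations.}
Matrices and vectors are bold, $[n]=\{1,\dots,n\}$, and $\circ$ is the entrywise product. We write $\KL$ and $\TV$ for Kullback--Leibler divergence and total variation distance, $\Phi$ for the standard normal distribution function, and $\g$ for a standard Gaussian vector. A graph $F$ is identified with its edge set, so $|F|$ counts edges, and $V(F)$ is its vertex set. Initiators are compared by $\dist(\X,\X')=\min_{\boldsymbol\Pi}\|\X-\boldsymbol\Pi\X'\boldsymbol\Pi^\T\|_F$, the minimum being over $m\times m$ permutation matrices. The symbol $\tilde O$ hides powers of $\log N$.

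\medskip
Section~\ref{sec:model} defines the models, Section~\ref{sec:main} states the results, and Section~\ref{sec:disc} discusses them. All proofs are in the appendices.

\section{System Model and Preliminaries}\label{sec:model}

\begin{Definition}[Random Kronecker graph]\label{def:kron}
Let $N=m^K$ and $\mathbf P_1=p\one_m\one_m^\T+\X/\sqrt N$. Draw a uniform bijection $\sigma:[N]\to[m]^K$. Given $\sigma$, the entries of $\A$ are independent, with $A_{xy}\sim{\rm Bern}([\mathbf P_1^{\otimes K}]_{\sigma_x\sigma_y})$. The law of $\A$ is denoted by $\PP_\X$.
\end{Definition}

\begin{Assumption}[{\cite[Assumption~1]{liao}}]\label{ass:kron}
The integer $m\ge2$ and the number $p\in(0,1)$ are fixed, $\|\X\|_{\max}=O(1)$, and $K\to\infty$.
\end{Assumption}

\begin{Remark}[On the model]
One can always shuffle the observed vertices, so a uniform $\sigma$ is equivalent to a worst-case $\sigma$. We take $p$ as known, which only strengthens the lower bounds. The simulations in~\cite{liao} keep $p$ fixed as $N$ varies, whereas the spectral limit theorems there take $p^K\to\bar p\in(0,1)$. Proposition~\ref{prop:dense} covers this dense regime, as well as unknown $p$.
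\end{Remark}

Our analysis applies to the following much larger class.

\begin{Definition}[Kernel graph]\label{def:kernel}
Let $\bar p\in(0,1)$ and $\W\in\RR^{N\times N}$. Given labels $\sigma_1,\dots,\sigma_N\in[N]$, draw independently for all ordered pairs $x\ne y$
\[
A_{xy}\sim{\rm Bern}\Big(\bar p+\sqrt{\bar p(1-\bar p)/N}\;W_{\sigma_x\sigma_y}\Big).
\]
The law of $\A$ is $\PP_\W$ if $\sigma$ is a uniform permutation, and $\QQ_\W$ if the labels are independent and uniform.
\end{Definition}

\begin{Assumption}\label{ass:kernel}
We have $N\bar p(1-\bar p)\ge1/2$, and all kernels have entries bounded in absolute value by $\theta$.
\end{Assumption}

This allows every density from constant average degree upward. For $\QQ_\W$, all statements and proofs hold unchanged for a measurable kernel on any probability space. They therefore cover graphons and stochastic block models.

\begin{Definition}[Tree densities and signed counts]
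An oriented tree is a tree with a direction on each edge. Let $\cT_j$ be the set of oriented trees with $1,\dots,j$ edges, up to isomorphism, and let $\aut(T)$ be the number of automorphisms of $T$. For a square matrix $\mathbf M$ and an oriented forest $F$, let $t(F,\mathbf M)=\EE\prod_{(a,b)\in F}M_{u_au_b}$, with independent uniform indices $u_a$. For a family $\cI$ of injections $V(T)\to[N]$, let
\[
\hat t_T(\cI)=\frac{N^{|T|/2}}{|\cI|}\sum_{\phi\in\cI}\prod_{(a,b)\in T}Y_{\phi(a)\phi(b)},\qquad Y_{xy}=\frac{A_{xy}-\bar p}{\sqrt{\bar p(1-\bar p)}}.
\]
Finally, with $\hat t_T$ denoting this average over all injections, put
\[
\bmu(\W)=\Big(\sqrt{N/\aut(T)}\;t(T,\W)\Big)_{T\in\cT_j},\qquad \hat\bmu=\Big(\sqrt{N/\aut(T)}\;\hat t_T\Big)_{T\in\cT_j}.
\]
\end{Definition}

\section{Main Results}\label{sec:main}

We first identify all the information that the graph contains. We then determine when this information fixes $\X$, and finally give the algorithm.

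\subsection{Analysis of weak-signal graphs}

\begin{Theorem}[Moment matching for random graphs]\label{thm:kl}
For each $j\ge1$ there are $C,\theta_0>0$, depending only on $j$, with the following property. Under Assumption~\ref{ass:kernel} with $\theta\le\theta_0$, for all $\W,\W'$ and $\PP\in\{\PP_\W,\QQ_\W\}$,
\[
\sqrt{2\KL(\PP\,\|\,\QQ_{\W'})}\le(1+C\sqrt\theta)\,\|\bmu(\W)-\bmu(\W')\|_2+C\sqrt N\,\theta^{j+1}+C\theta\sqrt{\log N}.
\]
\end{Theorem}

No rank or smoothness is assumed, and both laws may be at divergence of order $N\theta^2$ from the Erd\H{o}s--R\'enyi law. The leading constant is that of a Gaussian shift, which leads to the next result.

\begin{Theorem}[Trees plus Gaussian noise]\label{thm:lecam}
Fix $j\ge1$. Let Assumption~\ref{ass:kernel} hold with $N\theta^{2j+2}\to0$, and let $\mathcal W_N$ be any family of kernels. Then, uniformly over $\W,\W'\in\mathcal W_N$:
\begin{itemize}
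\item[(i)] under $\PP_\W$, the vector $\hat\bmu-\bmu(\W)$ converges in law to $\mathcal N(\mathbf 0,\I)$;
\item[(ii)] $\TV(\PP_\W,\PP_{\W'})=2\Phi\big(\|\bmu(\W)-\bmu(\W')\|_2/2\big)-1+o(1)$;
\item[(iii)] observing $\A\sim\PP_\W$ is asymptotically equivalent to observing $\bmu(\W)+\g$. That is, there are randomized maps, not depending on $\W$, that turn either observation into the other with total variation error $o(1)$.
\end{itemize}
The same holds with $\QQ$ in place of $\PP$.
\end{Theorem}

In plain words, if $\theta\le N^{-\varepsilon}$, a model with $N^2$ parameters reduces to a Gaussian vector whose dimension depends only on $\varepsilon$.

Apart from its loops, the Kronecker graph is the kernel graph with
\begin{equation}\label{eq:kernel}
\bar p=p^K,\qquad \W^\X=\sqrt{\frac N{\bar p(1-\bar p)}}\big(\mathbf P_1^{\otimes K}-\bar p\one_N\one_N^\T\big).\qquad\text{We set } c=\frac1p\sqrt{\frac{\bar p}{1-\bar p}}.
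\end{equation}
For numbers $\tau=(\tau_{T'})$ indexed by trees, let $\Psi_T(\tau)$ be the sum, over all \emph{nonconstant} colorings of the edges of $T$ by $[K]$, of the product of $\tau_{T'}$ over the monochromatic components $T'$. It involves only trees with fewer edges than $T$.

\begin{Proposition}[Tree densities of the Kronecker kernel]\label{prop:kron}
Under Assumption~\ref{ass:kron}, and also if $p^K\to\bar p\in(0,1)$, we have $\|\W^\X\|_{\max}=O(cK)$. Moreover, with $\tau_T=t(T,\X)$,
\begin{equation}\label{eq:triangular}
t(T,\W^\X)=c^{|T|}\Big(K\tau_T+\Psi_T(\tau)+O\big(K^{|T|+1}/\sqrt N\big)\Big).
\end{equation}
\end{Proposition}

For fixed $p$ we have $Nc^{2k}\asymp(mp^k)^K$. Trees with $k$ edges thus become visible at $p=m^{-1/k}$.

\begin{Corollary}[What a Kronecker graph reveals]\label{cor:stair}
Under Assumption~\ref{ass:kron}, let $J=\lfloor\log m/\log(1/p)\rfloor$. On bounded sets of $\X$, observing $\A\sim\PP_\X$ is asymptotically equivalent to observing $\bmu(\W^\X)+\g\in\RR^{\cT_J}$. For any fixed $\X$ and $\X'$,
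\[
\TV(\PP_\X,\PP_{\X'})\to\begin{cases}0&\text{if } t(T,\X)=t(T,\X')\text{ for all }T\in\cT_J,\\ 1&\text{otherwise.}\end{cases}
\]
\end{Corollary}

\subsection{The exact inference threshold}

Rooted oriented trees are built from the single vertex $\bullet$ by three operations. The tree $R\cdot R'$ identifies the roots of $R$ and $R'$. The tree $R^+$ adds a new root with an edge pointing to the old root, and $R^-$ does the same with the edge reversed. Define vectors $\f_R=\f_R(\X)\in\RR^m$ by
\begin{equation}\label{eq:rules}
\f_\bullet=\one_m,\qquad \f_{R\cdot R'}=\f_R\circ\f_{R'},\qquad \f_{R^+}=\X\f_R/m,\qquad \f_{R^-}=\X^\T\f_R/m.
\end{equation}
Forgetting the root, $t(R,\X)=\one_m^\T\f_R/m$. Put
\[
\mathcal V_h(\X)={\rm span}\{\f_R(\X):|R|\le h\},\qquad h(\X)=\min\{h:\mathcal V_h(\X)=\RR^m\}.
\]
We say that $\X$ has \emph{distinct margins} if the $m$ pairs $([\X\one_m]_u,[\X^\T\one_m]_u)$ are distinct. This holds for almost every $\X$, and it gives $1\le h(\X)\le m-1$ by Lagrange interpolation.

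\begin{Theorem}[Threshold and optimal rate]\label{thm:threshold}
Under Assumption~\ref{ass:kron}, let $\X$ have distinct margins. Put $h=h(\X)$ and
\[
r_N=K^{-1}\,(mp^{2h+1})^{-K/2}.
\]
\begin{itemize}
\item[(i)] If $p<m^{-1/(2h+1)}$, there is a unit vector $\q\perp\one_m$ such that $\TV(\PP_\X,\PP_{\X+s\q\q^\T})\to0$ for every fixed $s\in\RR$. No estimator is consistent on a neighborhood of $\X$.
\item[(ii)] If $p\ge m^{-1/(2h+1)}$, then $r_N\to0$, and Algorithm~\ref{alg} satisfies $\dist(\hat\X,\X')=O_P(r_N)$ under $\PP_{\X'}$, uniformly for $\X'$ in a neighborhood of $\X$.
\item[(iii)] The rate in (ii) is optimal: for some $a>0$,
\[
\liminf_{K\to\infty}\ \inf_{\hat\X}\ \sup_{\|\X'-\X\|_F\le r_N}\PP_{\X'}\big(\dist(\hat\X,\X')\ge ar_N\big)\ge1/3.
\]
\end{itemize}
\end{Theorem}

It remains to compute $h(\X)$. Let $n_h$ be the number of rooted oriented trees with at most $h$ edges, so that $n_0,n_1,n_2,\ldots=1,3,10,36,143,601,\ldots$. It is known that $n_h^{1/h}\to\beta=5.6465\ldots$; see~\cite[Section~5.6]{finch}. The next theorem says that the tree vectors are as independent as the dimension permits.

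\begin{Theorem}[Generic threshold]\label{thm:rank}
For every $m$ and $h$, we have $\dim\mathcal V_h(\X)=\min(m,n_h)$ for all $\X$ outside a proper algebraic set. Hence, for almost every $\X$, consistent estimation near $\X$ is possible if and only if
\[
p\ \ge\ p_m:=m^{-1/(2h_m+1)},\qquad h_m=\min\{h:n_h\ge m\}.
\]
Moreover, $p_m\to\beta^{-1/2}=0.4208\ldots$ as $m\to\infty$.
\end{Theorem}

\subsection{Inference by counting and solving}

Algorithm~\ref{alg} has two steps. It \textbf{counts} trees whose vertices lie in prescribed disjoint blocks, a simple form of color coding~\cite{alon}. It then \textbf{solves} for $\X$ by whitening and diagonalization, as in spectral methods of moments~\cite{anandkumar}. Each count is computed from the leaves to a root, using one product of a block of $\A-\bar p\one_N\one_N^\T$ with a vector per edge. For fixed $m$, the total cost is $O(N+{\rm nnz}(\A))$ arithmetic operations, where ${\rm nnz}(\A)$ is the number of edges, plus two eigendecompositions of fixed size.

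\begin{algorithm}[ht]
\caption{Count-and-solve inference of $\X$}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\A$, $m$, $p$, and an order $h$ (take $h=h_m$ for a generic initiator). Shuffle the vertices.
\STATE \textbf{Count.} For each $T\in\cT_{2h+1}$, split $[N]$ into $|T|+1$ nearly equal blocks, one per vertex of $T$. Compute $\hat t_T(\cI)$ for the family $\cI$ of maps sending each vertex into its block.
\STATE Set $\hat\tau_\bullet=1$ and, in order of increasing $|T|$, set $\hat\tau_T=\big(c^{-|T|}\hat t_T(\cI)-\Psi_T(\hat\tau)\big)/K$.
\STATE \textbf{Solve.} Draw $\gamma$ uniformly from $[0,1]$. For $|R|,|R'|\le h$, set
\[
\hat G_{RR'}=\hat\tau_{R\cdot R'},\qquad \hat M_{RR'}=\hat\tau_{R\cdot(R')^+},\qquad \hat L_{RR'}=\hat\tau_{R\cdot R'\cdot\bullet^+}+\gamma\,\hat\tau_{R\cdot R'\cdot\bullet^-}.
\]
\STATE Set $\mathbf C=\mathbf U\boldsymbol\Lambda^{-1/2}$, where $(\mathbf U,\boldsymbol\Lambda)$ are the top $m$ eigenpairs of $\hat{\mathbf G}$. Return $\mathbf 0$ if $\boldsymbol\Lambda$ is not positive definite.
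\STATE Set $\mathbf B=\mathbf C\mathbf V$, where $\mathbf V$ is an orthogonal matrix of eigenvectors of $\mathbf C^\T\hat{\mathbf L}\mathbf C$. Choose their signs so that $\mathbf B^\T\hat{\mathbf G}\mathbf e_\bullet$ is entrywise nonnegative.
\STATE \textbf{return} $\hat\X=m\,\mathbf B^\T\hat{\mathbf M}\mathbf B$.
\end{algorithmic}
\end{algorithm}

\begin{Proposition}[Dense graphs and unknown $p$]\label{prop:dense}
Let $\X$ have distinct margins, and run Algorithm~\ref{alg} with $h=h(\X)$.
\begin{itemize}
\item[(i)] If $p^K\to\bar p\in(0,1)$, then $\dist(\hat\X,\X)=\tilde O_P(N^{-1/2})$. This is the local minimax rate up to logarithms, even when $\sigma$ is known.
\item[(ii)] Suppose that $\one_m^\T\X\one_m=0$, which removes the redundancy between $p$ and $\X$. Then (i) and Theorem~\ref{thm:threshold}(ii) remain true, among such initiators, when $p^K$ is replaced by the observed off-diagonal edge density.
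\end{itemize}
\end{Proposition}

\section{Numerical Values and Discussions}\label{sec:disc}

Table~\ref{tab} evaluates Theorem~\ref{thm:rank}. The threshold is not monotone in $m$: it jumps up when $m$ passes one of the numbers $n_h$.

\begin{table}[ht]
\centering
\caption{Generic inference thresholds for directed Kronecker graphs.}\label{tab}
\begin{tabular}{lccccccccc}
\toprule
$m$ & 2 & 3 & 4 & 5 & 10 & 11 & 36 & 143 & $\to\infty$\\
\midrule
Tree size $2h_m+1$ & 3 & 3 & 5 & 5 & 5 & 7 & 7 & 9 & $\sim2\log_\beta m$\\
Threshold $p_m$ & .794 & .693 & .758 & .725 & .631 & .710 & .599 & .576 & .421\\
\bottomrule
\end{tabular}
\end{table}

For $m=2$ and generic $\X$ there are four phases. Nothing can be learned when $p<1/2$. From $p=1/2$ one learns the mean of $\X$, from $p=2^{-1/2}$ its margins, and from $p=2^{-1/3}$ all of $\X$. In particular, with $p=0.7$ and all vertices shuffled, a setting tested in~\cite{liao}, no method is consistent. These statements are asymptotic, and we make no claim about a particular finite $N$.

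For fixed $p$, the signal in $\mathbf Y/\sqrt N$ has spectral norm $O(cK)\to0$. Algorithm~\ref{alg} therefore succeeds in a range where the signal moves every singular value by only $o(1)$.

\begin{Remark}[Undirected graphs]
For symmetric $\X$ and $\W$, the proofs apply with unordered pairs and unoriented trees. The one further change is noted in Appendix~\ref{app:rank}. The counts become $n_h=1,2,4,8,17,\ldots$, and $\beta$ becomes Otter's constant $2.9557\ldots$~\cite{otter}. The threshold then tends to $0.5816\ldots$.
\end{Remark}

\begin{Remark}[Block models]
Take independent uniform labels in $[m]$ and the kernel $\theta\X$, with $\bar p$ and $\theta\to0$ known. Then \eqref{eq:triangular} is replaced by $t(T,\theta\X)=\theta^{|T|}t(T,\X)$. The same proofs show that a generic connectivity pattern $\X$ can be estimated consistently if and only if $N\theta^{4h_m+2}\to\infty$.
\end{Remark}

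\section{Conclusion}

An unlabeled graph with polynomially weak signal carries the same information as finitely many noisy tree densities. For Kronecker graphs this gives the exact inference threshold, the optimal rate, and a linear-time estimator. One case we do not settle is the dense regime $p^K\to\bar p\in(0,1)$ for the null set of initiators with repeated margins. Theorem~\ref{thm:lecam} does not apply there, and cycles may carry information that trees do not.

\appendix

\section{Useful Lemmas}

For an ordered pair $e=(x,y)$ write $w_e=W_{\sigma_x\sigma_y}$. For a multiset $F$ of pairs write $w^F=\prod_{e\in F}w_e$, and similarly for other arrays. Lemmas~\ref{lem:sample} and~\ref{lem:count} hold for both label laws in Definition~\ref{def:kernel}.

\begin{Lemma}[Sampling labels]\label{lem:sample}
Let $F$ be a forest with $k$ edges and $\cI$ a family of injections $V(F)\to[N]$. Suppose that two independent uniform members of $\cI$ have intersecting images with probability at most $\kappa$. Then
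\[
\EE\Big(\frac1{|\cI|}\sum_{\phi\in\cI}w^{\phi(F)}-t(F,\W)\Big)^2\le C_k\,\theta^{2k}(\kappa+1/N).
\]
\end{Lemma}
\begin{proof}
At most $4k$ labels drawn without replacement are within $O_k(1/N)$ of independent labels in total variation. Expand the square. A pair with disjoint images contributes $O_k(\theta^{2k}/N)$, and any pair contributes at most $4\theta^{2k}$.
\end{proof}

\begin{Lemma}[Signed tree counts]\label{lem:count}
Let Assumption~\ref{ass:kernel} hold with $\theta^2\le N\bar p(1-\bar p)$. If $|\cI|\ge aN^{|T|+1}$, then
\[
\EE\big(\hat t_T(\cI)-t(T,\W)\big)^2\le C_{a,T}(1+\theta)^{2|T|}/N.
\]
If $N\to\infty$ and $\theta\to0$, then $\hat\bmu-\bmu(\W)$ converges in law to $\mathcal N(\mathbf 0,\I)$ along every sequence of kernels.
\end{Lemma}
\begin{proof}
Write $Y_e=w_e/\sqrt N+Z_e$. Given $\sigma$, the $Z_e$ are independent and centered, with $|Z_e|\le\sqrt{2N}$ and variance within $\theta/\sqrt{N\bar p(1-\bar p)}$ of $1$. We have $\hat t_T(\cI)=\sum_{D\subset T}I_D$, where
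\[
I_D=\frac{N^{|D|/2}}{|\cI|}\sum_{\phi\in\cI}Z^{\phi(D)}w^{\phi(T\setminus D)}.
\]
Lemma~\ref{lem:sample} gives $\EE(I_\emptyset-t(T,\W))^2\le C\theta^{2|T|}/N$. If $D\ne\emptyset$, it has $v\ge|D|+1$ vertices. Then $I_D$ is a sum of at most $N^v$ conditionally orthogonal monomials in $Z$, each with coefficient at most $CN^{|D|/2-v}\theta^{|T|-|D|}$ in absolute value. Hence $\EE I_D^2\le C\theta^{2(|T|-|D|)}/N$. This proves the first claim.

If $\theta\to0$, only $D=T$ matters at scale $N^{-1/2}$. Thus
\[
\hat\mu_T-\mu_T(\W)=\sqrt{\aut(T)/N^{|T|+1}}\sum_{T'\cong T}Z^{T'}+o_P(1),
\]
where the sum is over copies of $T$ on $[N]$. Consider a joint moment of $\ell$ of these normalized sums. A tuple of copies contributes only if every edge of its union $H$ is used at least twice. Since $\EE[|Z_e|^s\mid\sigma]=O(N^{s/2-1})$ for $s\ge2$, the tuples with a given overlap pattern contribute $O(N^{|V(H)|-|H|-\ell/2})$ in total. Each component of $H$ contains at least two copies, so $|V(H)|-|H|\le\ell/2$. Equality requires each component to consist of exactly two copies, which must then coincide. Each such pairing contributes $1+o(1)$. The limiting moments are those of independent standard Gaussians.
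\end{proof}

Call a rooted tree \emph{planted} if it has the form $R^+$ or $R^-$. Every rooted tree is a product of planted trees, uniquely up to order.

\begin{Lemma}[An invisible direction]\label{lem:invisible}
If $\q\perp\mathcal V_{h-1}(\X)$, then $t(T,\X+s\q\q^\T)=t(T,\X)$ for all $s\in\RR$ and $T\in\cT_{2h}$.
\end{Lemma}
\begin{proof}
We have $\q\q^\T\f_R(\X)=\mathbf 0$ whenever $|R|\le h-1$. By induction in \eqref{eq:rules}, the perturbation leaves $\f_R$ unchanged for $|R|\le h$. A tree with at most $2h+1$ vertices has a centroid, whose removal leaves components with at most $h$ vertices each. Rooted there, it is a product of planted trees with at most $h$ edges each.
\end{proof}

\section{Mathematical Proofs}

\subsection{Proof of Theorem~\ref{thm:kl}}

Constants $C$ depend only on $j$, and $0<\theta\le1/8$. Put $\xi_e=Y_e/\sqrt N$. Under the Erd\H{o}s--R\'enyi law $\PP_0$, the $\xi_e$ are independent and centered, with variance $1/N$ and $|\xi_e|\le\sqrt2$. Given the labels, $A_e$ has density $1+w_e\xi_e$ with respect to $\PP_0$.

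For $U\subset[N]$, let $\A_U$ be the graph induced on $U$. Under $\PP$, the posterior mean of a function $\varphi$ of all the labels, given $\A_U$, is
\[
\langle\varphi\rangle_U=\frac{\EE_\sigma\big[\varphi\prod_{e\subset U}(1+w_e\xi_e)\big]}{\EE_\sigma\big[\prod_{e\subset U}(1+w_e\xi_e)\big]}.
\]
Primes denote the same objects for $\W'$ with independent labels. All of them are functions of the graph, defined everywhere. For a multiset $F$ of pairs in $[N]$, set
\[
D_U(F)=\langle w^F\rangle_U-\langle w'^F\rangle'_U,\qquad d_U(F)=\|D_U(F)\|_{L^2(\PP)}.
\]
Then $|D_U(F)|\le2\theta^{|F|}$ and $D_U(\emptyset)=0$.

\paragraph{Step 1: removing vertices.}
Let $S\subset U$ with $|S|\le2j$. Let $U'=U\setminus S$, and let $B$ be the set of ordered pairs of distinct vertices of $U$ that meet $S$. Thus $|B|\le4jN$. Write $F+H$ for the multiset union, and define
\[
a_F=\sum_{H\subset B}\xi^H\langle w^{F+H}\rangle_{U'},\qquad b=a_\emptyset,
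\]
and likewise $a'_F$ and $b'$. Expanding $\prod_{e\in B}(1+w_e\xi_e)$ gives
\begin{equation}\label{eq:bayes}
\langle w^F\rangle_U=a_F/b,\qquad \langle w'^F\rangle'_U=a'_F/b'.
\end{equation}
Let $\tilde\PP$ be the law of $\A_U$ under which $\A_{U'}$ follows $\PP$ and the entries in $B$ independently follow $\PP_0$. The law of $\A_U$ under $\PP$ has density $b$ with respect to $\tilde\PP$. By orthogonality of the $\xi^H$,
\begin{equation}\label{eq:parseval}
\|a_F-a'_F\|^2_{L^2(\tilde\PP)}=\sum_{H\subset B}N^{-|H|}\,d_{U'}(F+H)^2.
\end{equation}
The weights in this sum have total mass $(1+1/N)^{|B|}\le e^{4j}$.

We also need to control the denominators. For $1\le|s|\le1/\theta$, the second derivative of $(1+x)^s$ is $O(s^2)$ on $|x|\le\sqrt2\theta$. Hence $\EE_{\PP_0}(1+w\xi_e)^s\le1+C/N$ for every $|w|\le\theta$. Both $b$ and $b'$ are averages of products of $|B|$ such factors, with weights that depend only on $\A_{U'}$. Jensen's inequality gives $\tilde\EE b^s+\tilde\EE b'^s\le C$. Take $s=-1/\theta$ with Markov's inequality, and then $s=8$ and $s=-4$ with Cauchy--Schwarz. This yields
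\begin{equation}\label{eq:tail}
\tilde\PP\big(\min(b,b')<1-\sqrt\theta\big)\le Ce^{-1/\sqrt\theta}\le C\theta^{4j+4},\qquad \tilde\EE\frac{(b-b')^4}{\min(b,b')^2}\le C.
\end{equation}

\paragraph{Step 2: the main term.}
For a forest $F$ let $\delta_F=t(F,\W)-t(F,\W')$, so that $\delta_\emptyset=0$. Let $\delta=\max_{T\in\cT_j}|\delta_T|$. Densities multiply over components and are bounded by $1$, so $|\delta_F|\le j\delta$ for $|F|\le j$.

Let $F$ be a possibly empty forest on $[N]$, with $|F|\le j$ and $V(F)\cap U\subset S$. An \emph{extension} of $F$ is a forest with at most $j$ edges obtained by attaching a possibly trivial tree at each vertex of $S$. The attached trees must be vertex-disjoint, and their other vertices must lie in $U'$. Define
\[
\Gamma(F,S,U)^2=\sum_{\text{extensions }F'}N^{|F|-|F'|}\,\delta_{F'}^2,\qquad \Gamma_U(F)=\Gamma\big(F,V(F)\cap U,U\big).
\]
Each added edge brings one new vertex, so there are at most $CN^\ell$ extensions with $\ell$ added edges. Thus $\Gamma(F,S,U)\le C\delta$.

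Call $H\subset B$ \emph{good} if $|F|+|H|\le j$, every edge of $H$ has one endpoint in $S$ and one in $U'$, and the endpoints in $U'$ are all distinct. Then $F+H$ is a forest. Group the extensions by their set of added edges meeting $S$. This gives the exact identity
\begin{equation}\label{eq:gamma}
\Gamma(F,S,U)^2=\sum_{H\text{ good}}N^{-|H|}\,\Gamma_{U'}(F+H)^2.
\end{equation}

\paragraph{Step 3: closing the recursion.}
Fix $n\in[N]$ and put
\[
\rho_n=\sqrt\theta\,\delta+\frac{\theta}{\sqrt{N-n+1}}+\theta^{j+1}.
\]
For $1\le k\le j$, let $\varepsilon_k$ be the maximum of $(d_U(F)-\Gamma_U(F))_+$ over all $U\subset[n-1]$ and all forests $F$ on $[N]$ with $k\le|F|\le j$. Put $\varepsilon_{j+1}=0$. We will show that $\varepsilon_1\le C\rho_n$.

Take $F,S,U$ as in Step~2, with $U'\subset[n-1]$. The terms of \eqref{eq:parseval} are of four kinds.
\begin{itemize}
\item[(a)] $H=\emptyset$. This term vanishes if $F$ is empty. Otherwise, since $F$ avoids $U'$, we have $\langle w'^F\rangle'_{U'}=t(F,\W')$ for every graph. Likewise $\langle w^F\rangle_{U'}=t(F,\W)$ if $\PP=\QQ_\W$. If $\PP=\PP_\W$, then $\langle w^F\rangle_{U'}$ is the conditional expectation, given $\A_{U'}$, of $\EE[w^F\mid(\sigma_x)_{x\in U'}]$. The latter is the average of $w^{\phi(F)}$ over all injections $\phi$ into $[N]\setminus U'$. Apply Lemma~\ref{lem:sample} with $\kappa=4j^2/(N-n+1)$, and then Jensen's inequality. In all cases,
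\[
d_{U'}(F)\le|\delta_F|+C\rho_n=\Gamma_{U'}(F)+C\rho_n.
\]
\item[(b)] $H$ is good and nonempty. Then $d_{U'}(F+H)\le\Gamma_{U'}(F+H)+\varepsilon_{|F|+1}$.
\item[(c)] $|F|+|H|>j$. Then $d_{U'}(F+H)\le2\theta^{j+1}$.
\item[(d)] Any remaining $H$ has $1\le|H|\le j$ and touches at most $|H|-1$ vertices of $U'$. These terms have total weight at most $C/N$, and $d_{U'}(F+H)\le2\theta$.
\end{itemize}
Minkowski's inequality and \eqref{eq:gamma} now give
\begin{equation}\label{eq:step}
\|a_F-a'_F\|_{L^2(\tilde\PP)}\le\Gamma(F,S,U)+C\big(\rho_n+\varepsilon_{|F|+1}\big).
\end{equation}
In particular, taking $F=\emptyset$, we have $\|b-b'\|_{L^2(\tilde\PP)}\le C(\delta+\rho_n+\varepsilon_1)$.

Now let $U\subset[n-1]$, $F\ne\emptyset$ and $S=V(F)\cap U$. By \eqref{eq:bayes},
\[
b\,D_U(F)=(a_F-a'_F)-\langle w'^F\rangle'_U\,(b-b'),\qquad |\langle w'^F\rangle'_U|\le\theta.
\]
We have $d_U(F)^2=\tilde\EE[b\,D_U(F)^2]$. Split this expectation according to whether $b\ge1-\sqrt\theta$, and use \eqref{eq:tail} and \eqref{eq:step}:
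\begin{align*}
d_U(F)&\le(1-\sqrt\theta)^{-1/2}\Big(\|a_F-a'_F\|_{L^2(\tilde\PP)}+\theta\|b-b'\|_{L^2(\tilde\PP)}\Big)+C\theta^{j+1}\\
&\le\Gamma_U(F)+C\big(\rho_n+\varepsilon_{|F|+1}+\theta\varepsilon_1\big).
\end{align*}
The last line uses $\sqrt\theta\,\Gamma_U(F)\le C\rho_n$. Therefore $\varepsilon_k\le C(\rho_n+\varepsilon_{k+1}+\theta\varepsilon_1)$ for $1\le k\le j$. Iterating from $k=j$ down to $k=1$ gives $\varepsilon_1\le C(\rho_n+\theta\varepsilon_1)$. For $\theta_0$ small enough, $\varepsilon_1\le C\rho_n$ follows.

\paragraph{Step 4: the chain rule.}
Take $U=[n]$ and $S=\{n\}$. Then $b$ and $b'$ are the conditional densities of the new row and column given $\A_{[n-1]}$, under $\PP$ and $\QQ_{\W'}$ respectively. Since $\tilde\EE b=\tilde\EE b'=1$, the chain rule and Taylor's formula give
\[
\KL(\PP\,\|\,\QQ_{\W'})=\sum_{n=1}^Nk_n,\qquad k_n=\tilde\EE\Big[b\log\frac b{b'}-b+b'\Big]\le\tilde\EE\frac{(b-b')^2}{2\min(b,b')}.
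\]
By \eqref{eq:tail} and Cauchy--Schwarz, the event $\min(b,b')<1-\sqrt\theta$ contributes at most $C\theta^{2j+2}$. By \eqref{eq:step} with $F=\emptyset$,
\[
\sqrt{2k_n}\le(1+C\sqrt\theta)\,\Gamma(\emptyset,\{n\},[n])+C\rho_n.
\]
A tree on $[N]$ with $1,\dots,j$ edges occurs in $\Gamma(\emptyset,\{n\},[n])^2$ exactly when $n$ is its largest vertex. There are at most $N^{|T|+1}/\aut(T)$ copies of $T$. Hence
\[
\sum_{n=1}^N\Gamma(\emptyset,\{n\},[n])^2\le\sum_{T\in\cT_j}\frac{N\delta_T^2}{\aut(T)}=\|\bmu(\W)-\bmu(\W')\|_2^2.
\]
Also $(\sum_n\rho_n^2)^{1/2}\le\sqrt{\theta N}\,\delta+C\theta\sqrt{\log N}+\sqrt N\theta^{j+1}$, and $\sqrt N\delta\le C\|\bmu(\W)-\bmu(\W')\|_2$. Minkowski's inequality over $n$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lecam}}

The hypothesis implies $\theta^2\log N\to0$. Theorem~\ref{thm:kl} with $\W'=\W$ and Pinsker's inequality give $\sup_\W\TV(\PP_\W,\QQ_\W)\to0$, so we may work with $\QQ$. We obtain uniformity by arguing along arbitrary sequences of kernels and passing to subsequences. Item~(i) is Lemma~\ref{lem:count}.

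Suppose that $\bmu(\W)-\bmu(\W')\to\uu$. Let $\ell_M(\mathbf z)$ be $\uu^\T\mathbf z-\|\uu\|_2^2/2$ truncated to $[-M,M]$. Put $\boldsymbol\zeta=\hat\bmu-\bmu(\W')$, and let $\QQ^M$ be the probability law proportional to $e^{\ell_M(\boldsymbol\zeta)}\QQ_{\W'}$. Then
\[
\KL(\QQ_\W\|\QQ^M)=\KL(\QQ_\W\|\QQ_{\W'})-\EE_{\QQ_\W}\ell_M(\boldsymbol\zeta)+\log\EE_{\QQ_{\W'}}e^{\ell_M(\boldsymbol\zeta)}.
\]
By Theorem~\ref{thm:kl} and Item~(i), the limit superior of the right side is at most
\[
\|\uu\|_2^2/2-\EE\,\ell_M(\uu+\g)+\log\EE\,e^{\ell_M(\g)}.
\]
This tends to $0$ as $M\to\infty$. Thus
\begin{equation}\label{eq:tilt}
\lim_{M\to\infty}\limsup_{N\to\infty}\TV(\QQ_\W,\QQ^M)=0.
\end{equation}

\paragraph{Item (ii).}
By Item~(i), $\TV(\QQ^M,\QQ_{\W'})\to\frac12\EE\,|e^{\ell_M(\g)}/\EE e^{\ell_M(\g)}-1|$. As $M\to\infty$ this tends to $\TV(\mathcal N(\uu,\I),\mathcal N(\mathbf 0,\I))=2\Phi(\|\uu\|_2/2)-1$. With \eqref{eq:tilt}, this settles the case of bounded distance. If $\|\bmu(\W)-\bmu(\W')\|_2\to\infty$, Item~(i) gives $\TV\to1$.

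\paragraph{Item (iii).}
We use Le Cam's discretization argument~\cite{lecam}. Tile $\RR^{\cT_j}$ by congruent cubes of diameter $\eta\le1$. By Item~(i), the law of the cube containing $\hat\bmu$ is within $o(1)$, in total variation, of the law of the cube containing $\bmu(\W)+\g$. To turn the graph into a Gaussian vector, output a uniform point of the cube containing $\hat\bmu$. The error is $O(\eta)+o(1)$.

For the other direction, assign to each cube $Q$ a kernel $\W_Q\in\mathcal W_N$ that minimizes the distance from $\bmu(\W_Q)$ to $Q$, up to an additive $1$. If the Gaussian vector falls in $Q$, output a sample from $\QQ_{\W_Q}(\,\cdot\mid\hat\bmu\in Q)$, or any graph if this event is null.

Fix $L>0$, and consider a sequence of cubes $Q$ within distance $L$ of $\bmu(\W)$. Then $\|\bmu(\W)-\bmu(\W_Q)\|_2\le2L+2$. By Item~(i), the event $\{\hat\bmu\in Q\}$ has probability bounded away from zero under both kernels. Along a subsequence, apply \eqref{eq:tilt} with $\W'=\W_Q$. It remains valid after conditioning on this event. On the event, $\ell_M(\boldsymbol\zeta)$ oscillates by at most $(2L+2)\eta$. Therefore
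\[
\TV\big(\QQ_\W(\,\cdot\mid\hat\bmu\in Q),\ \QQ_{\W_Q}(\,\cdot\mid\hat\bmu\in Q)\big)\le(2L+2)\eta+o(1).
\]
The total error is at most $\Pr(\|\g\|_2>L)+(2L+2)\eta+o(1)$. Take $L=\eta^{-1/2}$, and let $\eta\to0$ slowly with $N$. \qed

\subsection{Proof of Proposition~\ref{prop:kron} and Corollary~\ref{cor:stair}}

As in~\cite[Proposition~1]{liao}, expand $[\mathbf P_1^{\otimes K}]_{xy}=\bar p\prod_{k}(1+X_{x_ky_k}/(p\sqrt N))$ for $x,y\in[m]^K$. This gives
\[
W^\X_{xy}=c\Big(\sum_{k=1}^KX_{x_ky_k}+O(K^2/\sqrt N)\Big).
\]
Multiply over the edges of $T$. Choosing one index $k$ for each edge is a coloring of $T$. The coordinates of a uniform label are independent, so the mean of each term factors over the monochromatic components. The $K$ constant colorings give $K\tau_T$, and the others give $\Psi_T(\tau)$. This proves the proposition. Note that $\Psi_T$ is $O(K^{|T|})$, and is Lipschitz with constant $O(K^{|T|})$, on bounded sets.

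For the corollary we take $\theta=O(cK)=O(Kp^{K/2})$. Since $mp^{J+1}<1$, we have $N\theta^{2J+2}\to0$. Given $\sigma$, each entry of $\A$ has divergence at most $\theta^2/N$ from ${\rm Bern}(\bar p)$. If $J=0$, convexity bounds the divergence of $\PP_\X$ from the Erd\H{o}s--R\'enyi law by $N\theta^2\to0$, which is the claim.

Let $J\ge1$. Replacing the loops by independent ${\rm Bern}(\bar p)$ variables costs at most $\theta^2\to0$ in divergence, so they can be discarded. Also $N\bar p=(mp)^K\ge1$ and $\bar p\to0$. Hence Theorem~\ref{thm:lecam} applies with $j=J$, and it gives the equivalence.

If $\X$ and $\X'$ have equal densities on $\cT_J$, then \eqref{eq:triangular} gives $\bmu(\W^\X)-\bmu(\W^{\X'})\to\mathbf 0$. Otherwise take a smallest $T\in\cT_J$ on which they differ. The terms $\Psi_T$ cancel, and the $T$-coordinates differ by order $K(mp^{|T|})^{K/2}\to\infty$. Apply Theorem~\ref{thm:lecam}(ii). \qed

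\subsection{Proof of Theorem~\ref{thm:threshold}}

\paragraph{Items (i) and (iii).}
By minimality of $h$, there is a unit vector $\q\perp\mathcal V_{h-1}(\X)$. In particular $\q\perp\one_m$. Put $\X_s=\X+s\q\q^\T$. Comparing traces gives $\dist(\X,\X_s)\ge|s|/\sqrt m$. In case~(i) we have $J\le2h$, so the claim follows from Lemma~\ref{lem:invisible} and Corollary~\ref{cor:stair}.

Now let $J\ge2h+1$, and note that $r_N\asymp(Kc^{2h+1}\sqrt N)^{-1}$. For $|s|\le r_N$, compare $\bmu(\W^\X)$ and $\bmu(\W^{\X_s})$ using \eqref{eq:triangular} and Lemma~\ref{lem:invisible}. Coordinates with $|T|\le2h$ differ by $o(1)$. For $|T|=2h+1$ the terms $\Psi_T$ cancel, and the difference is $O(|s|/r_N)+o(1)$. For larger $T$ it is $O(\sqrt N(cK)^{|T|}r_N)+o(1)=o(1)$, since $c$ is exponentially small in $K$.

By Theorem~\ref{thm:lecam}(ii), $\TV(\PP_\X,\PP_{\X_s})\le1/3$ eventually if $s$ is a small constant multiple of $r_N$. Under one of these two laws, any estimator has error at least $|s|/(2\sqrt m)$ with probability at least $1/3$.

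\paragraph{Item (ii): counting.}
Work in a compact neighborhood on which the margins stay distinct and $\mathcal V_h=\RR^m$. To lighten notation, let $\X$ denote any point of it. All bounds below are uniform there.

Put $e_k=(Kc^k\sqrt N)^{-1}$. By Lemma~\ref{lem:count}, $\hat t_T(\cI)-t(T,\W^\X)=O_P(N^{-1/2})$. We claim that $\hat\tau_T-\tau_T=O_P(e_{|T|})$ for $|T|\le2h+1$. Indeed, for $|T|=k$, induction and \eqref{eq:triangular} bound this error by
\begin{equation}\label{eq:errors}
O_P(e_k)+O_P(K^{k-1}e_{k-1})+O(K^k/\sqrt N).
\end{equation}
The last two terms are negligible, because $c$ is exponentially small in $K$. So all errors are at most some $\epsilon=O_P(r_N)$.

\paragraph{Item (ii): solving.}
Let $\mathbf F\in\RR^{m\times n_h}$ have columns $\f_R/\sqrt m$ for $|R|\le h$. It has rank $m$. Let $\mathbf D={\rm diag}(\X\one_m+\gamma\X^\T\one_m)/m$. By \eqref{eq:rules},
\[
\hat{\mathbf G}=\mathbf F^\T\mathbf F+O(\epsilon),\qquad \hat{\mathbf M}=\mathbf F^\T\X\mathbf F/m+O(\epsilon),\qquad \hat{\mathbf L}=\mathbf F^\T\mathbf D\mathbf F+O(\epsilon).
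\]
Since the margins are distinct, the diagonal entries of $\mathbf D$ are separated by at least $\kappa$, except with probability $O(\kappa)$ over $\gamma$. Fix a small $\kappa>0$ and work on this event.

Weyl's inequality gives $\|\mathbf C\|_2=O(1)$ for small $\epsilon$. Since $\mathbf C^\T\hat{\mathbf G}\mathbf C=\I$, we have $\mathbf F\mathbf C=\mathbf O+O(\epsilon)$ for an orthogonal matrix $\mathbf O$. Hence $\mathbf C^\T\hat{\mathbf L}\mathbf C=\mathbf O^\T\mathbf D\mathbf O+O(\epsilon)$. Perturbation of simple eigenvectors gives $\mathbf F\mathbf B=\boldsymbol\Pi+O(\epsilon)$ for a signed permutation matrix $\boldsymbol\Pi$. Now $\mathbf B^\T\hat{\mathbf G}\mathbf e_\bullet=\boldsymbol\Pi^\T\one_m/\sqrt m+O(\epsilon)$, so the sign rule makes $\boldsymbol\Pi$ a permutation matrix. Therefore $\hat\X=\boldsymbol\Pi^\T\X\boldsymbol\Pi+O(\epsilon)$. \qed

\subsection{Proof of Theorem~\ref{thm:rank}}\label{app:rank}

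Let $\mathbf F(\X)$ be the $m\times n_h$ matrix with columns $\f_R(\X)$, $|R|\le h$. Its entries are polynomials in $\X$. Outside a proper algebraic set, it attains its maximal rank $r$, and each matrix obtained by deleting one row attains its own maximal rank. Fix such an $\X$, and suppose that $r<\min(m,n_h)$.

\paragraph{A normal vector with full support.}
The coordinate vector $\mathbf e_u$ lies in $\mathcal V_h(\X)$ exactly when deleting row $u$ lowers the rank. By permutation symmetry, the maximal rank after deletion does not depend on $u$. So either all $\mathbf e_u$ lie in $\mathcal V_h(\X)$ or none does. As $r<m$, none does. Thus $\mathcal V_h(\X)^\perp$ lies in no coordinate hyperplane, and it contains a vector $\q$ with no zero entry.

\paragraph{A minimal relation.}
Introduce a variable $z_P$ of weight $|P|$ for each planted tree $P$. Rooted trees are then exactly the monomials in these variables. For a polynomial $g$, let $g(\X)\in\RR^m$ be its entrywise evaluation at $z_P=\f_P(\X)$. The weight of $g$ is the largest weight of its monomials. Since $r<n_h$, some nonzero $g$ of weight at most $h$ has $g(\X)=\mathbf 0$. Choose one of least weight $d$. Then $1\le d\le h$.

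For any matrix $\mathbf E$ and $s\ne0$, the vector $g(\X+s\mathbf E)/s$ lies in $\mathcal V_h(\X+s\mathbf E)$. The rank is locally constant, so these spaces converge to $\mathcal V_h(\X)$ as $s\to0$. Hence
\begin{equation}\label{eq:tangent}
\q^\T\,\frac{d}{ds}\Big|_{s=0}g(\X+s\mathbf E)=0\qquad\text{for every }\mathbf E.
\end{equation}

\paragraph{A perturbation that moves one variable.}
Let $z_P$ be a variable of largest weight $k$ occurring in $g$. Assume that $P=R_0^+$, where $|R_0|=k-1$. For $P=R_0^-$, transpose the matrix $\mathbf E$ below. The polynomial $g_1=\partial g/\partial z_P$ is nonzero and has weight at most $d-k<d$. By minimality $g_1(\X)\ne\mathbf 0$, so
\[
\vv=\q\circ g_1(\X)\ne\mathbf 0.
\]
For $|R|\le k-1$ we have $g_1(\X)\circ\f_R\in\mathcal V_h(\X)$, and therefore $\vv^\T\f_R=0$. Again by minimality, the vectors $\f_R$ with $|R|\le k-1$ are linearly independent. Choose $\uu$ with $\uu^\T\f_R=1_{\{R=R_0\}}$ for these $R$, and put $\mathbf E=m\vv\uu^\T$. Then
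\[
\mathbf E\f_R=m\,1_{\{R=R_0\}}\vv,\qquad \mathbf E^\T\f_R=\mathbf 0\qquad(|R|\le k-1).
\]
(In the undirected case only the first identity is needed, and we take $\mathbf E=m(\vv\uu^\T+\uu\vv^\T)$.)

By induction on the weight in \eqref{eq:rules}, replacing $\X$ by $\X+s\mathbf E$ changes only one planted vector of weight at most $k$: the vector $\f_P$ becomes $\f_P+s\vv$. The left side of \eqref{eq:tangent} is therefore
\[
\q^\T\big(g_1(\X)\circ\vv\big)=\|\vv\|_2^2>0.
\]
This is a contradiction, so $r=\min(m,n_h)$.

It follows that $h(\X)=h_m$ for almost every $\X$, and Theorem~\ref{thm:threshold} gives the threshold. Finally, $n_{h_m-1}<m\le n_{h_m}$ implies $(\log m)/h_m\to\log\beta$. Hence $p_m\to\beta^{-1/2}$. \qed

\subsection{Proof of Proposition~\ref{prop:dense}}

\paragraph{Item (i).}
Here $c\asymp1$ and $\theta=O(K)$. Lemma~\ref{lem:count} gives count errors $\tilde O_P(N^{-1/2})$. The recursion behind \eqref{eq:errors} loses only powers of $K$, and the solving step is unchanged. For the lower bound, reveal $\sigma$. Two bounded initiators then have edge probabilities that differ by $O(K\|\X-\X'\|_F/\sqrt N)$, so their divergence is $O(NK^2\|\X-\X'\|_F^2)$. The two-point argument along $\X_s$ gives a lower bound of order $1/(K\sqrt N)$.

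\paragraph{Item (ii).}
The observed density is $\bar p+\sqrt{\bar p(1-\bar p)/N}\,u$, where $u$ is the count $\hat t_T$ of a single edge over all injections. Centering gives $\one_N^\T\mathbf P_1^{\otimes K}\one_N=N^2\bar p$, so the edge density of $\W^\X$ is zero. By Lemma~\ref{lem:count}, $u=O_P((1+\theta)N^{-1/2})$.

The substitution multiplies $c$ by $1+O(|u|)$. It replaces $\sqrt NY_e$ by $\lambda(\sqrt NY_e-u)$, where $\lambda=1+O(|u|)$ does not depend on $e$. Expand the new count in powers of $u$. Since $\cI$ is a product of blocks, each coefficient is a sum of products of counts of subtrees, to which Lemma~\ref{lem:count} applies. Thus $c^{-|T|}\hat t_T(\cI)$ changes by $c^{-|T|}O_P((1+\theta)^{|T|+1}N^{-1/2})$. For fixed $p$ this has the order of the error already present, and in the dense regime it is $\tilde O_P(N^{-1/2})$. \qed

\end{document}
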